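# A GAP BETWEEN OPTIMAL AND PIVOTED BASES FOR CONSTRAINT PRECONDITIONERS WITH GAUSSIAN CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A constraint preconditioner built from Schilders' factorization requires a basis, that is, a nonsingular $m\times m$ block $B_1$ of the $m\times n$ constraint matrix $B=[B_1\ B_2]$. For a standard form of the preconditioner and an identity leading block, the ratio of the extreme preconditioned eigenvalues is $\kappa=1+\|B_1^{-1}B_2\|^2$. We study how $\kappa$ depends on the strategy for choosing the basis when $B$ has independent standard normal entries and $m/n\to\alpha\in(0,1)$. With probability tending to one, the best basis has $\kappa$ of order $n$, and we find the limiting constant. In contrast, every greedy pivoting rule, including pivoted LU and QR factorization of $B$, gives $\kappa\ge cn^2/\log^2n$, and this order is attained. Subsequent column exchanges that increase the volume by a fixed factor still leave $\kappa\ge cn^2/\log^4n$. The first result also establishes the Goreinov–Tyrtyshnikov–Zamarashkin inequality for asymptotically almost all subspaces of proportional dimension.

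**Key words.** constraint preconditioning, saddle-point systems, basis selection, pivoting, maximum volume, random matrices

**AMS subject classifications.** 65F08, 65F35, 60B20, 68Q87

## 1. Introduction.

Consider the saddle-point system

$$
\mathcal A\begin{bmatrix}x\\y\end{bmatrix}=b,\qquad 
\mathcal A=\begin{bmatrix}A&B^T\\B&0\end{bmatrix},\tag{1.1}
$$

in which $A\in\mathbb R^{n\times n}$ is symmetric positive definite and $B\in\mathbb R^{m\times n}$ has rank $m<n$. A projected conjugate gradient (CG) method can be applied to (1.1) with a constraint preconditioner

$$
\mathcal P=\begin{bmatrix}G&B^T\\B&0\end{bmatrix};\tag{1.2}
$$

see [12, 17]. Dollar and Wathen [6] define such preconditioners implicitly through Schilders' factorization. Their construction starts by permuting the columns so that $B=[B_1\ B_2]$ with $B_1$ nonsingular. They obtain the permutation from an LU factorization of $B^T$, and they leave open how other strategies would affect convergence. The same choice arises in least squares problems [1] and interior point methods [21].

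When $A$ is well conditioned, the relevant quantity is $\kappa=1+\|B_1^{-1}B_2\|^2$. A basis of maximum volume $|\det B_1|$ has $\kappa\le1+m(n-m)$ [15]. Bounds of this order are achieved efficiently by exchange algorithms [10, 13], and by suitable pivoting after the rows have been orthonormalized [4].

Goreinov, Tyrtyshnikov, and Zamarashkin [11] conjectured that every real $B$ has a basis with $\kappa\le n$. This has been proved for $m=2$ [22] and in some small dimensions; see [23]. Finding an optimal submatrix is NP-hard in the worst case [3], but that does not tell us how far the usual strategies are from optimal on typical matrices. The average-case analysis of partial pivoting in [16] concerns the growth factor of square matrices.

We answer this question when $B$ has independent standard normal entries and $m/n\to\alpha\in(0,1)$. Write $H(\alpha)=-\alpha\log\alpha-(1-\alpha)\log(1-\alpha)$. Each statement in the following table holds with probability tending to one.

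| Choice of basis | Value of $\kappa$ | Theorem |
|---|---|---|
| best possible | $(1+o(1))\,\dfrac{\alpha(1-\alpha)}{2H(\alpha)}\,n$ | 3.2 |
| any greedy pivoting rule | at least $cn^2/\log^2n$, and this order is attained | 5.2, 5.3 |
| greedy pivoting, then any $L$ exchanges | at least $cn^2/((L+\log n)\log n)$ | 5.2 |
| greedy pivoting, then exchanges that each increase the volume by a fixed factor | at least $cn^2/\log^4n$ | 5.5 |

Thus bases of the conjectured quality exist, while the strategies in the last row and greedy pivoting itself stay within logarithmic factors of the worst-case maximum-volume bound. To obtain $\kappa=O(n)$ from a pivoted basis, one must replace at least $cn/\log n$ columns, however they are chosen.

A rule is *greedy* if it scores each candidate column using only that column and the previous pivots. The score may be arbitrary. Rules that first orthonormalize $B$ are outside this class, and we do not prove a lower bound for all polynomial-time algorithms. Our results concern $\kappa$. The standard CG and Chebyshev iteration bounds are proportional to $\sqrt\kappa$, but CG in exact arithmetic may converge faster than its bound.

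In section 2 we relate $\kappa$ to the preconditioned matrix. The best basis is treated in section 3. In section 4 we prove a general lower bound for bases that can be predicted from incomplete data, and in section 5 we apply it to particular strategies.

## 2. Eigenvalues of the preconditioned matrix.

For $S\subset\{1,\dots,n\}$, let $B_S$ contain the columns of $B$ indexed by $S$. A *basis* is a set $S$ of size $m$ for which $B_S$ is nonsingular. Put $B_1=B_S$, $B_2=B_{S^c}$, $p=n-m$, and

$$
N=B_1^{-1}B_2,\qquad Z=\begin{bmatrix}-N\\I\end{bmatrix}.
$$

The columns of $Z$ span the nullspace of $B$. By [17], $\mathcal P^{-1}\mathcal A$ has $2m$ unit eigenvalues, and its remaining eigenvalues solve $Z^TAZv=\lambda Z^TGZv$.

The preconditioners of [6, Theorem 4.4 and Table 5.6] both have $Z^TGZ=A_{2,2}$, the trailing $p\times p$ block of $A$. For $A=I$, the remaining eigenvalues are therefore those of $I+N^TN$. The smallest eigenvalue of $\mathcal P^{-1}\mathcal A$ is then 1 and the largest is

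$$
\kappa(S)=1+\|N\|^2=\|B_S^{-1}B\|^2.\tag{2.1}
$$

For general $A$, each ordered eigenvalue of the reduced problem changes by at most a factor $\|A\|\|A^{-1}\|$. Our orders of magnitude thus apply whenever $A$ has bounded condition number.

The number $\kappa(S)$ depends only on the row space of $B$. If the rows of $U$ are an orthonormal basis of that space, then $\kappa(S)=\|U_S^{-1}\|^2$.

From now on $B$ is *Gaussian*, meaning that its entries are independent standard normal variables, and $m/n\to\alpha\in(0,1)$. Almost surely every set of $m$ columns is a basis. "With high probability" means with probability tending to one. Logarithms are natural, $n$ is sufficiently large, and $c,C>0$ depend only on $\alpha$ and on parameters declared to be fixed.

We use the following standard estimates; see [5, Theorem II.13] and [14, section 10]. If $X$ is a $d\times s$ Gaussian matrix with $s\le d$, each of the events

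$$
\sigma_{\min}(X)<\sqrt d-\sqrt s-t,\qquad \|X\|>\sqrt d+\sqrt s+t\tag{2.2}
$$

has probability at most $e^{-t^2/2}$. Hence, with high probability,

$$
\|B\|^2\le9n,\qquad cn\|B_S^{-1}\|^2\le\kappa(S)\le9n\|B_S^{-1}\|^2\quad\text{for all bases }S.\tag{2.3}
$$

For a fixed matrix $E$ and a Gaussian matrix $X$ with $s$ columns,

$$
\mathbb P\{\|EX\|>\|E\|_F+(\sqrt s+t)\|E\|\}\le e^{-t^2/2}.\tag{2.4}
$$

If $X$ is an $m\times(m-r)$ Gaussian matrix and $r\to\infty$, then with high probability its pseudoinverse satisfies

$$
\|X^+\|\le C\sqrt m/r,\qquad \|X^+\|_F\le C\sqrt{m/r}.\tag{2.5}
$$

Finally, let $\mathcal W(s,d)$ be the Wishart law of $W=X^TX$, where $X$ is a $d\times s$ Gaussian matrix and $s\le d$. Its density is proportional to $(\det W)^{(d-s-1)/2}e^{-\operatorname{tr}W/2}$. Each diagonal entry of $W^{-1}$ is the reciprocal of a $\chi^2_{d-s+1}$ variable, so $\mathbb E\operatorname{tr}W^{-1}=s/(d-s-1)$ when $d>s+1$ [19, Chapter 3].

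## 3. The best basis.

A given set of $m$ columns is exponentially unlikely to have $\kappa=O(n)$. To show that such a set nevertheless exists, we plant one and compare the resulting distribution with the original.

Let $\tau>0$. If $W$ has law $\mathcal W(s,d)$, then the law of $W+\tau I$ has density

$$
\ell_\tau^{s,d}(W)=e^{s\tau/2}\det(I-\tau W^{-1})^{(d-s-1)/2}\,\mathbf 1\{W\succ\tau I\}\tag{3.1}
$$

with respect to $\mathcal W(s,d)$. Such shifts are classical in the study of the smallest eigenvalue [7]. We combine them with a second moment argument in which one statistic explains all of the limiting variance, as in the conditioning method of Robinson and Wormald [20].

**LEMMA 3.1.** *Fix $\tau>0$ and $\delta\in(0,1)$, and let $W$ have law $\mathcal W(s,d)$ with $s\le(1-\delta)d$. Every fixed positive moment of $\ell_\tau^{s,d}(W)$ is bounded uniformly in $s$ and large $d$. If $s/d\to y\in(0,1)$, then*

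$$
\mathbb E\,\ell_\tau^{s,d}(W)^2\longrightarrow R(y):=\exp\left(\frac{\tau^2y}{2(1-y)^2}\right).
$$

*Proof.* Write $\ell_\tau=\ell_\tau^{s,d}(W)$, $W=X^TX$, and $b=d-s-1$. By (2.2), there is $c>0$ such that the event $\mathcal G=\{W\succeq cdI\}$ fails with probability at most $e^{-cd/2}$. Define

$$
F=\sum_{i=1}^s\frac1{\max(\lambda_i(W),cd)}.
$$

Then $F\le\operatorname{tr}W^{-1}$, with equality on $\mathcal G$. Since $\mathbb E(\operatorname{tr}W^{-1})^2=O(1)$, the difference $s/b-\mathbb EF$ is exponentially small. The inequality $\log(1-x)\le-x$ now gives

$$
\log\ell_\tau\le\frac{b\tau}2\left(\frac sb-F\right)=\frac{b\tau}2(\mathbb EF-F)+o(1).
$$

As a function of $X$ in the Frobenius norm, $F$ has Lipschitz constant at most $2\sqrt s\,(cd)^{-3/2}=O(1/d)$. Gaussian concentration proves the moment bounds.

On $\mathcal G$, the identity $(1-x)^2=(1-2x)(1+x^2/(1-2x))$ gives

$$
\ell_\tau^2=\ell_{2\tau}\exp\left((1+o(1))\frac{b\tau^2}2\operatorname{tr}W^{-2}\right).
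$$

The exponent is bounded on $\mathcal G$. By the Marchenko–Pastur law, $d\operatorname{tr}W^{-2}\to y/(1-y)^3$ in probability, so the exponential tends to $R(y)$ in probability. Both $\ell_{2\tau}$ and $\ell_\tau^2$ are uniformly integrable, and $\mathbb E\ell_{2\tau}=1$. The limit follows. $\square$

**THEOREM 3.2.** *Let $B\in\mathbb R^{m\times n}$ be Gaussian with $m/n\to\alpha\in(0,1)$. Then*

$$
\frac1n\min_S\kappa(S)\longrightarrow\frac{\alpha(1-\alpha)}{2H(\alpha)}\qquad\text{in probability.}
$$

*Proof.* We begin with the lower bound. The nullspace of $B$ is uniformly distributed and is the row space of $[-N^T\ I]$. Passing to it interchanges $m$ with $p$ and $S$ with $S^c$, and preserves $\kappa$. For this part we may therefore assume $p\ge m$.

Let $BB^T=T^TT$ be a Cholesky factorization and put $X=T^{-T}B_SB_S^TT^{-1}$. Then $\lambda_{\min}(X)=1/\kappa(S)$. The matrix $X$ has density proportional to

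$$
(\det X)^{-1/2}\det(I-X)^{(p-m-1)/2},\qquad 0\prec X\prec I;
$$

see [19, Theorem 3.3.1]. For $0<t<1$, the law of $tI+(1-t)X$ therefore has relative density

$$
(1-t)^{-mp/2}\left(\frac{\det X}{\det((X-tI)/(1-t))}\right)^{1/2}\mathbf 1\{X\succ tI\}.
$$

The ratio of determinants is at least one, and the density has mean one. Thus $\mathbb P\{X\succ tI\}\le(1-t)^{mp/2}$, and

$$
\mathbb P\{\min_S\kappa(S)<1/t\}\le\binom nm e^{-tmp/2}.
$$

Since $\log\binom nm=(H(\alpha)+o(1))n$, this proves the lower bound.

For the upper bound, fix $0<\tau<\tau'<2H(\alpha)/\alpha$ and $\varepsilon>0$. It suffices to show that the event

$$
\mathcal E=\{\min_S\kappa(S)>(1+\varepsilon)p/\tau\}
$$

has probability tending to zero. Define

$$
\ell_S=\ell_\tau^{m,m}(B_S^TB_S),\qquad Y=\binom nm^{-1}\sum_S\ell_S.
$$

Let $\mathbb Q_S$ be the law of $B$ weighted by $\ell_S$. Under $\mathbb Q_S$, the matrix $B_{S^c}$ is Gaussian and independent of $B_S$, while $B_S^TB_S=W+\tau I$ with $W$ of law $\mathcal W(m,m)$.

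Let $\lambda_1\le\dots\le\lambda_m$ be the eigenvalues of $W$ and put $a=\lceil\sqrt m\rceil$. Interlacing with a principal submatrix of order $m-a$ gives

$$
\mathbb E\sum_{i>a}\lambda_i^{-1}\le\frac{m-a}{a-1}.
$$

Also $\lambda_1^{-1}\le\operatorname{tr}W^{-1}\le m^4$ with high probability. Hence, in probability,

$$
\operatorname{tr}(W+\tau I)^{-1}=o(m),\qquad \log\det(I+\tau W^{-1})=o(m).\tag{3.2}
$$

Under $\mathbb Q_S$ we thus have $\|B_S^{-1}\|^2\le1/\tau$ and $\|B_S^{-1}\|_F^2=o(m)$. By (2.4), $\kappa(S)\le(1+\varepsilon)p/\tau$ with $\mathbb Q_S$-probability tending to one. Therefore

$$
\mathbb E[Y\mathbf 1_{\mathcal E}]\to0.\tag{3.3}
$$

Since $B_S$ is square, $\ell_S=\ell_\tau^{m,m}(B_SB_S^T)$ as well. It follows that, under each $\mathbb Q_S$, the matrix $BB^T-\tau I$ has law $\mathcal W(m,n)$. Consequently

$$
Y_0:=\mathbb E[Y\mid BB^T]=\ell_\tau^{m,n}(BB^T).
$$

The event $\mathcal E$ depends only on the row space of $B$, which is independent of $BB^T$. Hence $\mathbb P(\mathcal E)=\mathbb E[Y_0\mathbf 1_{\mathcal E}]$. In view of (3.3), it remains to prove that $\mathbb E|Y-Y_0|\to0$.

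Put $\ell_S'=\ell_S\mathbf 1\{\ell_S\le e^{m\tau'/2}\}$, and let $Y'$ be the average of the $\ell_S'$. Under $\mathbb Q_S$,

$$
\log\ell_S=\frac{m\tau}2+\frac12\log\det(I+\tau W^{-1}).
$$

By (3.2), we obtain $\mathbb E(Y-Y')=\mathbb Q_S\{\ell_S>e^{m\tau'/2}\}\to0$.

Suppose that $J=S\cap S'$ has size $s$. Given $B_J$, the variables $\ell_S$ and $\ell_{S'}$ are independent. Under $\mathbb Q_S$, the law of $B_J$ is invariant under left orthogonal transformations, and $B_J^TB_J-\tau I$ has law $\mathcal W(s,m)$. Thus $\mathbb E[\ell_S\mid B_J]=\ell_\tau^{s,m}(B_J^TB_J)$, and

$$
\mathbb E[\ell_S'\ell_{S'}']\le\min\left\{\mathbb E\,\ell_\tau^{s,m}(B_J^TB_J)^2,\ e^{m\tau'/2}\right\}.\tag{3.4}
$$

Choose $0<\delta<\min(1/4,1-\alpha)$ with $\alpha\tau'/2+H(2\delta)<H(\alpha)$. The proportion of pairs $(S,S')$ with $s>(1-\delta)m$ is at most $e^{nH(2\delta)}/\binom nm$. By the second bound in (3.4), these pairs contribute $o(1)$ to $\mathbb E(Y')^2$.

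For the other pairs we use the first bound and Lemma 3.1. A uniformly chosen pair has $s/m\to\alpha$ in probability, so

$$
\limsup\mathbb E(Y')^2\le R(\alpha).
$$

Lemma 3.1 with $(s,d)=(m,n)$ gives the same limit for $Y_0$, namely $\mathbb EY_0^2\to R(\alpha)$.

Finally, $\mathbb E[Y-Y'\mid BB^T]$ lies between $0$ and $Y_0$ and tends to zero in mean. Since $Y_0^2$ is uniformly integrable, $\mathbb E[Y'Y_0]=\mathbb EY_0^2-o(1)$. Expanding the square gives $\mathbb E(Y'-Y_0)^2\to0$, and hence $\mathbb E|Y-Y_0|\to0$. $\square$

The inequality $H(\alpha)\ge4\alpha(1-\alpha)\log2$ shows that the limit is at most $1/(8\log2)<0.181$. This gives the inequality conjectured in [11] for most subspaces.

**COROLLARY 3.3.** *Let $U$ be uniformly distributed among the real $m\times n$ matrices with orthonormal rows, where $m/n\to\alpha\in(0,1)$. With high probability, $U$ has an $m\times m$ submatrix with $\|U_S^{-1}\|^2\le0.181\,n$.*

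## 4. A lower bound for predictable bases.

We now identify a property that prevents a basis from being well conditioned. Informally, the property is that only $O(kr)$ bits about the basis remain undetermined when its last $r$ columns, or its last $r$ rows, are hidden.

**DEFINITION 4.1.** Let $k\ge\log n$. A *column $k$-predictor* assigns to every set $R$ of $r\ge k$ column indices a list $\mathcal L_R$ of at most $e^{kr}$ sets of $m$ column indices. The list must be a measurable function of the entries of $B$ outside the columns in $R$.

A basis $S$ is *predicted* if its columns can be ordered so that, for every integer $r\in[k,m]$, we have $S\in\mathcal L_R$, where $R$ consists of the last $r$ columns. The ordering may depend on all of $B$.

A *row $k$-predictor* and its predicted bases are defined in the same way, using sets of rows and an ordering of the rows.

Our proof follows the small singular values of $B_S$ while its columns are added. Let $M=[g_1,\dots,g_m]$ be nonsingular, and let $M_a$ consist of its first $m-a$ columns. If $\lambda_i$ are the eigenvalues of $M_a^TM_a$, define

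$$
\Phi_a(\eta)=\sum_i\log\left(1+\frac\eta{\lambda_i}\right),\qquad 
\nu_a(\eta)=\sum_i\frac\eta{\lambda_i+\eta}.
$$

We shall decrease $\eta$ as columns are added. This use of a potential with a moving parameter is in the spirit of the barrier method of [2].

The function $\Phi_a$ is increasing and concave, with $\Phi_a(0)=0$. Its derivative with respect to $\log\eta$ is $\nu_a$, which is increasing. Hence

$$
\Phi_a(\theta\eta)\ge\theta\,\Phi_a(\eta)\quad(0<\theta\le1),\qquad 
\Phi_a(e^{-\delta}\eta)\ge\Phi_a(\eta)-\delta\,\nu_a(\eta)\quad(\delta\ge0).\tag{4.1}
$$

We also have $\nu_a\le\Phi_a$ and, by interlacing, $\nu_{a-1}\le\nu_a+1$.

The first lemma shows that halving the number of missing columns allows us almost to halve $\eta$, with little loss of potential.

**LEMMA 4.2.** *Let $r,q$ be positive integers with $2r<m$. Let $M_{2r}$ be a fixed matrix of full column rank with $\Phi_{2r}(\eta)\ge\phi>0$, and let the next $r$ columns be independent standard normal vectors. If*

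$$
\theta\ge\frac12\left(1+\frac{1+\phi+2q}r\right),
$$

*then, for every $u>0$,*

$$
\mathbb P\{\Phi_r(\theta\eta)<\phi-2-u\}\le re^{-qu}.
$$

*Proof.* Consider adding one column to $M_a$, with the parameter fixed at $\zeta$. Schur complements give

$$
\Delta:=\Phi_{a-1}(\zeta)-\Phi_a(\zeta)=\log\frac{\zeta+\chi+\sum_iw_iz_i^2}{\chi},\qquad w_i=\frac\zeta{\lambda_i+\zeta}.
$$

Here $\chi$ is the squared distance of the new column from the range of $M_a$, and the $z_i$ are its components along the left singular vectors of $M_a$. These variables are independent, $\chi$ has law $\chi_a^2$, and each $z_i$ is standard normal.

Put $v=\lfloor\nu_a(\zeta)\rfloor$. The function $(1+\sum_iw_iz_i^2/\chi)^{-q}$ is convex and decreasing in $w$. Decrease the $w_i$ until their sum is $v$. The resulting vector is a convex combination of zero–one vectors with $v$ ones. The moments of the beta distribution therefore give

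$$
\mathbb Ee^{-q\Delta}\le\prod_{i=0}^{q-1}\frac{a+2i}{a+v+2i}\le\exp\left(-\frac{qv}{a+v+2q}\right).\tag{4.2}
$$

Set $\delta_a=1/(a+\phi+2q)$. Choose $\zeta_{2r}\le\eta$ so that $\Phi_{2r}(\zeta_{2r})=\phi$. For $a=2r,\dots,r+1$, add the next column and let $\zeta_{a-1}$ be the largest number such that

$$
\zeta_{a-1}\le e^{-\delta_a}\zeta_a,\qquad \Phi_{a-1}(\zeta_{a-1})\le\phi.
$$

Write $Y_a=\Phi_a(\zeta_a)$. Let $\Delta_a$ and $v_a$ be the quantities above with $\zeta=\zeta_a$, and put $X_a=\Delta_a-\delta_av_a$. Since $v_a\le Y_a\le\phi$, inequality (4.2) shows that the conditional mean of $e^{-qX_a}$, given the earlier columns, is at most one.

By (4.1) and $\nu_{a-1}(\zeta_a)\le v_a+2$,

$$
Y_{a-1}\ge\min\{\phi,\ Y_a+X_a-2\delta_a\}.
$$

Iterating this inequality and using $\sum_a\delta_a\le1$, we obtain

$$
Y_r\ge\phi-2+\min_{r\le b\le2r}\ \sum_{a=r+1}^bX_a.
$$

By Markov's inequality, each of the $r$ nonempty sums is less than $-u$ with probability at most $e^{-qu}$. Finally,

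$$
\frac{\zeta_r}\eta\le\exp\left(-\sum_{a=r+1}^{2r}\delta_a\right)\le\frac{r+1+\phi+2q}{2r+1+\phi+2q}\le\theta,
$$

so $\Phi_r(\theta\eta)\ge Y_r$. $\square$

The second lemma turns a large potential into a small singular value.

**LEMMA 4.3.** *Let $M_K$ be a fixed matrix of full column rank with $\Phi_K(\eta)\ge K$, and let the last $K$ columns of $M$ be independent standard normal vectors. Then*

$$
\mathbb P\{\sigma_{\min}(M)^2>4\eta\}\le2e^{-K^2/16}.
$$

*Proof.* If $M_K^TM_K$ has an eigenvalue at most $\eta$, then so does $M^TM$. Otherwise the numbers $x_i=\eta/\lambda_i$ lie in $(0,1)$ and have sum at least $K$. Write $M=[M_K\ F]$ and put

$$
V=\begin{bmatrix}-M_K^+F\\I\end{bmatrix}.
$$

The matrix $MV$ is the projection of $F$ onto a fixed subspace of dimension $K$. Thus $\|MV\|_F^2$ has law $\chi^2_{K^2}$, and it exceeds $2K^2$ with probability at most $e^{-K^2/8}$.

The variable $\eta\|M_K^+F\|_F^2$ is a weighted sum of independent squared standard normals. Its weights are at most one, and its mean is $\mu=K\sum_ix_i\ge K^2$. The usual exponential bound shows that it is below $\mu/2$ with probability at most $e^{-\mu/16}$.

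Outside these two events, $\sigma_{\min}(M)^2\le\|MV\|_F^2/\|V\|_F^2\le4\eta$. $\square$

**THEOREM 4.4.** *Let $B$ be Gaussian with $m/n\to\alpha\in(0,1)$, and fix a column or row $k$-predictor. Outside an event of probability at most $e^{-k^2}$, and whenever (2.3) holds, every predicted basis satisfies*

$$
\kappa(S)\ge cn^2/k^2.
$$

*The constant $c$ depends only on $\alpha$.*

*Proof.* Let $M$ be $B_S$ for a column predictor and $B_S^T$ for a row predictor, ordered as in Definition 4.1. Put $K=\lceil64k\rceil$. If $K>m/2$, the assertion follows from $\kappa\ge1$.

Otherwise define

$$
r_j=2^jK,\qquad \phi_j=2^{j/2}K,\qquad \varepsilon_j=2^{-j/4},
$$

and choose $J$ with $m/4<r_J\le m/2$. Set

$$
\gamma_J=\frac{144n}{m^2},\qquad 
\gamma_j=\frac{1+4\varepsilon_j}{1-\varepsilon_j/4}\,\gamma_{j+1},\qquad 
\eta_j=\gamma_j\phi_jr_j.
$$

The $\varepsilon_j$ are summable, so $\eta_0\le CK^2/n$. We shall prove, for $j=J,\dots,0$, that

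$$
\Phi_{r_j}(\eta_j)\ge\phi_j.\tag{4.3}
$$

The matrix $M_{r_J}$ has at least $m/2$ columns and squared norm at most $9n$. Since $\eta_J\ge36n\phi_J/m$ and $\phi_J\le m/2$,

$$
\Phi_{r_J}(\eta_J)\ge\frac m2\log\left(1+\frac{4\phi_J}m\right)\ge\phi_J.
$$

This is (4.3) for $j=J$.

Now let $j<J$. Fix an ordered set $R$ of $2r_j$ columns or rows, and condition on all entries outside $R$. The list $\mathcal L_R$ is then fixed. Take $S\in\mathcal L_R$, requiring $R\subset S$ in the column case, and place the vectors indexed by $R$ last. These vectors are independent and standard normal in $\mathbb R^m$. The order of the earlier vectors does not affect the potentials in question.

Suppose that (4.3) holds at $j+1$. Apply Lemma 4.2 with

$$
r=r_j,\quad \phi=\phi_{j+1},\quad q=\lceil2^{3j/4}K\rceil,\quad u=2^{j/4}K/8,\quad \theta=\tfrac12(1+4\varepsilon_j).
$$

Since $K\ge16$, this value of $\theta$ is admissible and $2+u\le\varepsilon_j\phi_{j+1}/4$. Except with probability $r_je^{-Kr_j/8}$, we obtain

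$$
\Phi_{r_j}(\theta\eta_{j+1})\ge(1-\varepsilon_j/4)\phi_{j+1}.
$$

Moreover,

$$
\frac{\eta_j}{\theta\eta_{j+1}}=\frac{\phi_j}{(1-\varepsilon_j/4)\phi_{j+1}}<1.
$$

The first inequality in (4.1) therefore gives (4.3) at $j$.

There are at most $n^{2r_j}\le e^{2kr_j}$ choices of $R$, and at most $e^{2kr_j}$ choices of $S$ for each. The probability that this step fails for any of them is at most

$$
r_je^{4kr_j-Kr_j/8}\le e^{-3kr_j}.
$$

We apply Lemma 4.3 in the same way, with $|R|=K$. The probability that it fails for any choice is at most $2e^{2kK-K^2/16}\le2e^{-2kK}$.

The sum of all these failure probabilities is less than $e^{-k^2}$. If no failure occurs, every predicted basis has $\sigma_{\min}(B_S)^2\le4\eta_0\le Ck^2/n$. Now use (2.3). $\square$

## 5. Pivoting and exchange strategies.

We first describe the pivoting rules to which Theorem 4.4 applies.

**ALGORITHM 5.1 (greedy pivoting).** *For $i=1,\dots,m$, carry out the following steps.*

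1. *Assign a score to each unchosen column. The score may be any measurable function of $i$, of the index and entries of that column, and of the indices and entries of the earlier pivot columns.*
2. *Take a column of largest score as the $i$th pivot, breaking ties by index.*

*Return the set $S_0$ of pivots.*

The scores may also use random numbers independent of $B$, on which we condition. The following rules are examples.

- In LU factorization of $B^T$ with partial pivoting, the score is the absolute value of the candidate's leading entry in the Schur complement.
- With complete pivoting, it is the candidate's largest absolute entry in the Schur complement. The earlier pivot rows are determined by the earlier pivot columns.
- In QR factorization with column pivoting, it is the distance of the candidate from the span of the earlier pivots.
- Dividing the squared distance by an independent exponential variable gives randomly pivoted QR.

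Every greedy rule has the following *deletion property*: removing columns that are not among its first $i$ pivots leaves those pivots unchanged. We combine this property with a union bound, much as in sample compression arguments [8].

**THEOREM 5.2.** *Let $B$ be Gaussian with $m/n\to\alpha\in(0,1)$, and let $S_0$ be returned by any fixed greedy rule. With high probability, every basis $S$ satisfies*

$$
\kappa(S)\ge\frac{cn^2}{(|S\setminus S_0|+\log n)\log n}.
$$

*In particular, $\kappa(S_0)\ge cn^2/\log^2n$. The constant does not depend on the rule.*

*Proof.* Fix $0\le L\le m$. For a set $R$ of $r\le m$ columns, delete $R$ and run the rule for $m-r$ steps. Let $T_R$ be the resulting set of pivots, and put

$$
\mathcal L_R=\{S:\ |S|=m,\ |S\mathbin\triangle T_R|\le r+2L\}.
$$

This list has at most $(n+1)^{r+2L}$ members. It defines a column $k$-predictor with

$$
k=2\sqrt{(L+\log(n+1))\log(n+1)},
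$$

because $(r+2L)\log(n+1)\le kr$ for $r\ge k$.

Suppose that $|S\setminus S_0|\le L$. Order $S\cap S_0$ as the pivots were ordered, and put $S\setminus S_0$ after it. Let $R$ consist of the last $r$ members of $S$.

None of the first $m-r$ pivots belongs to $R$. By the deletion property, these pivots form $T_R$. Hence $|S\mathbin\triangle T_R|\le r+2L$, so $S$ is predicted.

Apply Theorem 4.4 for each $L$. The probabilities $e^{-k^2}$ have sum at most $(m+1)e^{-4\log^2n}=o(1)$. $\square$

The next result shows that Theorem 5.2 has the right order for greedy rules alone. With exchanges it has the right order up to one logarithm. Note that choosing the first $m$ columns is itself a greedy rule.

**THEOREM 5.3.** *Let $B$ be Gaussian with $m/n\to\alpha\in(0,1)$.*

1. *There is a greedy rule for which $\kappa(S_0)\le Cn^2/\log^2n$ with high probability.*
2. *If $L\to\infty$ and $L\le\min(m,p)/2$, then with high probability some basis within $L$ exchanges of $\{1,\dots,m\}$ has $\kappa(S)\le Cn^2/L$.*

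*Proof.* Let $X$ consist of the first $m-r$ columns of $B$, where $r\to\infty$. Let the columns of $Q\in\mathbb R^{m\times r}$ be an orthonormal basis for the orthogonal complement of their span. For the other columns $b_j$, the vectors $Q^Tb_j$ are independent and standard normal in $\mathbb R^r$.

Suppose that we use only these vectors to select $r$ further columns $F$ with $\sigma_{\min}(Q^TF)\ge\sigma$. Then $B_S=[X\ F]$ has inverse

$$
B_S^{-1}=\begin{bmatrix}X^+-X^+F(Q^TF)^{-1}Q^T\\(Q^TF)^{-1}Q^T\end{bmatrix}.
$$

The components of $F$ in the range of $X$ are unaffected by the selection. By (2.4) and (2.5), $\|X^+F\|\le C\sqrt{m/r}$ with high probability. Together with (2.3) and (2.5), this gives

$$
\kappa(S)\le Cn^2\left(\frac1{r^2}+\frac1{r\sigma^2}\right).\tag{5.1}
$$

For the first assertion, take $r=\lfloor(\log n)/64\rfloor$ and divide the remaining columns into $r$ nearly equal groups. From group $i$, choose the column with the largest $i$th component of $Q^Tb_j$. This is a greedy rule.

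With high probability, all diagonal entries of $Q^TF$ exceed $\sqrt{\log n}$. Its off-diagonal entries are independent standard normals, so the off-diagonal part has norm at most $4\sqrt r$ with high probability. We may therefore take $\sigma=\frac12\sqrt{\log n}$ in (5.1).

For the second assertion, take $r=L$. The projections of columns $m-r+1,\dots,m+r$ form an $r\times2r$ Gaussian matrix. Theorem 3.2 and (2.3), applied to this matrix, provide $r$ columns with $\sigma\ge c$. Again use (5.1). $\square$

A pivoted basis is often improved by exchanges. The following iteration is the maxvol algorithm [10]. It is also the exchange phase of strong rank-revealing QR with target rank $m$ [13], and the same exchange criterion is used in [21].

**ALGORITHM 5.4 (volume-increasing exchanges).** *Fix $\rho>1$ and start with the basis $S=S_0$ from Algorithm 5.1. While $B_S^{-1}B_{S^c}$ has an entry of absolute value greater than $\rho$, choose any such entry and exchange the corresponding basic and nonbasic columns.*

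Each exchange multiplies $|\det B_S|$ by more than $\rho$. We show that only a few exchanges are possible.

**THEOREM 5.5.** *Let $B$ be Gaussian with $m/n\to\alpha\in(0,1)$. Fix a greedy rule and $\rho>1$. With high probability, every execution of Algorithm 5.4 stops after at most $C\log^3n$ exchanges, and every basis that it visits satisfies*

$$
\kappa(S)\ge cn^2/\log^4n.
$$

*Proof.* Let $L$ be an integer with $\log n\le L\le m$, and put $k=\lceil\sqrt{L\log n}\rceil\le L$. We claim that, with high probability,

$$
\log\frac{(\det B_S)^2}{(\det B_{S_0})^2}\le Ck\log n\qquad\text{whenever }|S\setminus S_0|\le L,\tag{5.2}
$$

where $C$ is independent of $L$.

List the pivot columns as $g_1,\dots,g_m$. List the columns of $B_S$ as $g_1',\dots,g_m'$ by replacing at most $L$ of the $g_i$ in place. The replaced positions and the indices of their replacements can be specified in at most $n^{3L}$ ways. Define

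$$
d_i=\operatorname{dist}(g_i,\operatorname{span}\{g_1,\dots,g_{i-1}\})^2,
$$

and define $d_i'$ in the same way. The left side of (5.2) is $\sum_i\log(d_i'/d_i)$.

Write $a=m-i+1$. For each $r=2^jk<m$, consider the block of positions with $r<a\le r'$, where $r'=\min(2r,m)$. Fix the ordered indices of the last $r'$ pivots, and fix a specification of the replacements.

By the deletion property, the earlier pivots can be computed after deleting these $r'$ columns and all the replacement columns. For each fixed choice, we define the two sequences by this computation. The deleted columns are then independent standard normal vectors, which we reveal in order of position. The actual sequences occur among these choices.

Given the earlier positions, both $d_i$ and $d_i'$ have law $\chi_a^2$. For a variable $\chi$ with this law, the second derivative of $\log\mathbb E\chi^t$ is $\psi'(a/2+t)$, where $\psi=\Gamma'/\Gamma$. This is at most $C/a$ for $|t|\le a/8$. By the Cauchy–Schwarz inequality, the conditional mean satisfies

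$$
\mathbb E(d_i'/d_i)^q\le(\mathbb E\chi^{2q}\,\mathbb E\chi^{-2q})^{1/2}\le e^{Cq^2/a},\qquad 0\le q\le a/16.\tag{5.3}
$$

There is a better bound if position $i$ is not replaced and $L\le a/2$. The orthogonal complements of the two earlier spans then share a subspace of dimension $a-L$. Let $\xi$ be the squared norm of the projection of $g_i$ onto it.

Both $\xi/d_i$ and $\xi/d_i'$ have the law of a beta variable $\beta$ with parameters $(a-L)/2$ and $L/2$. For $|t|\le a/8$, the second derivative of $\log\mathbb E\beta^t$ is

$$
\psi'((a-L)/2+t)-\psi'(a/2+t)\le CL/a^2.
$$

The same argument therefore gives

$$
\mathbb E(d_i'/d_i)^q\le e^{Cq^2L/a^2},\qquad 0\le q\le a/16.\tag{5.4}
$$

When $L>a/2$, inequality (5.4) follows from (5.3).

Put $h=\max(1,r/L)$. The block has at most $r$ positions, of which at most $\min(L,r)$ are replaced. Multiplying the conditional bounds, we find that

$$
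\mathbb E\exp\left(q\sum_{i\text{ in the block}}\log\frac{d_i'}{d_i}\right)\le e^{Cq^2/h},\qquad 0\le q\le r/16.
$$

Take $q=kh/16$, which is at most $r/16$. The number of choices fixed above is at most $n^{2r+3L}\le e^{5k^2h}$. Markov's inequality and a union bound show that, except with probability $e^{-k^2}$, the sum over this block is at most $C'k$ for every $S$. There are $O(\log n)$ blocks.

It remains to treat the last $k$ positions. By (2.3), each $d_i'$ is at most $9n$. For fixed ordered indices of the last $k$ pivots, the deletion argument makes the corresponding $d_i$ independent chi-square variables. Hence $\mathbb E\prod_id_i^{-1/4}\le C^k$.

A union bound over at most $n^k$ choices shows that $\prod_id_i\ge n^{-8k}$, except with probability $(C/n)^k$. These positions therefore contribute at most $Ck\log n$. This proves (5.2).

If Algorithm 5.4 performs $L$ exchanges, then (5.2) gives

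$$
2L\log\rho\le C\sqrt L\log^{3/2}n.
$$

This is impossible for $L=\lceil C_1\log^3n\rceil$ when $C_1$ is sufficiently large. The bound on $\kappa$ now follows from Theorem 5.2. $\square$

Our last application concerns strategies that need not be sequential. Gaps between optimal and efficiently found solutions occur in several random optimization problems [9]. Low-degree polynomials are a common test class for them; see, for example, the resampling argument for number partitioning in [18].

Let $f=(f_1,\dots,f_n)$ consist of polynomials of degree at most $D\ge1$ in the entries of $B$, with $\mathbb E\|f(B)\|^2\le Dn$. We say that $f$ *selects* $S$ if, with at most $D$ exceptions, $f_j(B)\ge1$ for $j\in S$ and $f_j(B)\le0$ for $j\notin S$.

**THEOREM 5.6.** *Let $B$ be Gaussian with $m/n\to\alpha\in(0,1)$, and let $f$ be as above. With high probability, every basis selected by $f$ satisfies*

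$$
\kappa(S)\ge\frac{cn^2}{D^4\log^6n}.
$$

*Proof.* Order the rows uniformly at random, independently of $B$. Let $f^{(r)}$ be the conditional mean of $f$ given the first $m-r$ rows.

Each term in the Hermite expansion of $f$ involves at most $D$ rows. It involves one of the last $r$ rows with probability at most $Dr/m$. By orthogonality,

$$
\mathbb E\|f-f^{(r)}\|^2\le D^2rn/m.
$$

With probability $1-O(1/\log n)$, we therefore have $\|f-f^{(r)}\|^2\le D^2r\log^2n$ for all powers of two $r\le m$. Every selected basis then differs from $\{j:f_j^{(r)}>1/2\}$ in at most $5D^2r\log^2n$ indices.

Suppose that $R$ consists of the last $r$ rows. If $r\le m/2$, use this estimate at a power of two in $[r,2r]$ to define $\mathcal L_R$. If $r>m/2$, let $\mathcal L_R$ contain all bases. For every other $R$, let the list be empty.

Given the ordering, these lists form a row $k$-predictor with $k=CD^2\log^3n$. With high probability it predicts every selected basis. Apply Theorem 4.4. $\square$

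## 6. Conclusion.

For Gaussian constraints of proportional dimensions and a well-conditioned leading block, the choice of $B_1$ can change the conditioning of the preconditioners considered here by almost a factor of $n$. The best basis has $\kappa=\Theta(n)$. Greedy pivoting cannot do better than order $n^2/\log^2n$, and exchanges with a fixed volume threshold cannot do better than order $n^2/\log^4n$.

These bounds also restrict algorithmic approaches to the conjecture of [11]. On matrices for which its conclusion holds with room to spare, no greedy rule applied to $B$ reaches $\kappa=O(n)$, even after $o(n/\log n)$ arbitrary exchanges.

We have not settled that conjecture for all real matrices, and we have not treated sparse constraint matrices. We also leave open whether any polynomial-time algorithm finds a basis of a Gaussian matrix with $\kappa\le n^{2-\varepsilon}$ for some fixed $\varepsilon>0$.
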